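# A Short Consistency Proof for Partial Replacement Imputation in the Additive Partially Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial replacement imputation estimation (PRIME), due to Zhan, Li and Zhang, fits an additive partially linear model by spline least squares after kernel imputation of the missing covariates. We give a short, self-contained proof of its main consistency theorem. The complete cases bound the least squares criterion from below, and a transposition moves the kernel smoother from the growing spline basis onto one fixed residual. No kernel rate or central limit theorem is needed. The theorem as printed requires some repair, as we show by examples. In particular, it needs an orthogonality condition that the original paper derives from its model. We prove that this condition is necessary as well as sufficient.

***Key words:*** missing covariates, kernel imputation, partially linear regression, splines, consistency

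## 1 Introduction

With complete data, the additive partially linear model is routinely fitted by spline least squares [1, 2]. When covariates are missing, an old remedy is to fill in estimated conditional means before fitting. Little (1992)[3] reviews such methods, and Risebrow and Berrett (2026)[4] give recent rates for linear regression. Lin et al. (2021)[5] and Zhan et al. (2021)[6] used kernel estimates to handle missing patterns that differ between subjects. Zhan et al. (2022)[7] combined kernel imputation with splines and called the method PRIME.

Theorem 1 of [7] states that the PRIME coefficient vector $\hat\gamma$ approaches an intermediate vector $\dot\gamma$, whose spline part is fixed at an approximation of the truth. The difficulty is that the imputed rows are dependent and the number of imputed columns grows with the sample size. In [7], the theorem follows a consistency lemma and a central limit theorem for the intermediate estimator, and the bandwidth is tied to the number of knots. The proofs are placed in supporting information that is not part of the arXiv text. We have not seen that material and know of no other proof, so our comparison is with the route displayed in [7].

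Our proof rests on two observations. The Gram matrix of the imputed design dominates the Gram matrix of the complete cases, so its limit never has to be found. Also, each imputed block has the form $W\Phi$, where the smoothing matrix $W$ does not depend on the basis. Its inner product with a residual $e$ is $\Phi^\top(W^\top e)$. It is therefore enough to understand $W$ and $W^\top$ on fixed random variables.

This approach has three advantages. First, it never estimates the imputation error of a spline basis function. Second, it needs no smoothness of densities or conditional means, and no relation between bandwidth and knots. Third, it can be reversed, which shows exactly when the theorem holds.

The tools have a long history. Proving consistency of local averages through an $L^2$ bound and a dense class is due to Stone (1977)[8]. Devroye and Wagner (1980)[9] and Spiegelman and Sacks (1980)[10] did this for kernels by a covering argument, and the statement about $W$ in our Lemma 2 is essentially theirs. The statement about $W^\top$ is close to the results of Lin et al. (2023)[11] and Lin and Han (2022)[12], where column sums of imputation weights estimate a density ratio. Lemma 1 uses standard arguments from Stone (1985)[1] and Newey (1997)[13]. We prove both lemmas in full.

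Section 2 defines the estimators, and Section 3 states the results. Section 4 gives counterexamples to the printed statement, and Section 5 concludes. The proofs are in the supporting information at the end of this paper.

## 2 Partial Replacement IMputation Estimation (PRIME)

### 2.1 Model and imputation

Write the covariate vector as $X=(V,Z)$, with $V=(X_1,\dots,X_p)\in[0,1]^p$ and $Z=(X_{p+1},\dots,X_{p+q})$. The model is
$$Y=g_0(V)+Z^\top\beta_0+\varepsilon,\qquad g_0(V)=\sum_{j=1}^p g_{0j}(X_j),$$
where $E(\varepsilon\mid X)=0$ and $Eg_{0j}(X_j)=0$. Let $C$ be the set of indices of the observed covariates. Put $\mathcal O=(C,X_C)$ and $\tilde\xi=E(\xi\mid\mathcal O)$.

A function $\xi$ of one subject's $(Y,X,C)$ is identified, where convenient, with the vector of its $n$ sample values. We write $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$. The Euclidean norm is $|\cdot|$ and the $L^2(P)$ norm is $\|\cdot\|_2$. Constants in $\lesssim$ do not depend on $n$.

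Let $K_h(x)=\prod_l h^{-1}K(x_l/h)$, an empty product being 1. For each covariate $j$, define an $n\times n$ matrix $W_j$. If $j\in C_i$, its $i$th row is the $i$th unit vector. Otherwise its entries are
$$(W_j)_{ik}=\frac{I(C_k\supset C_i\cup\{j\})\,K_h(X_{k,C_i}-X_{i,C_i})}{\sum_l I(C_l\supset C_i\cup\{j\})\,K_h(X_{l,C_i}-X_{i,C_i})},$$
with $0/0=0$. Each row is nonnegative and sums to at most 1.

### 2.2 Spline estimators

Take the $L=J_n+d+1$ B-splines of degree $d\ge1$ on $J_n$ quasi-uniform interior knots. Multiply them by $\sqrt L$ and call the resulting vector $a(x)$. We use the standard facts [14, 15] that
$$|a(x)|^2\le L,\qquad |b|^2\lesssim\int_0^1\{a(x)^\top b\}^2dx\lesssim|b|^2,\tag{1}$$
and that every continuous function is a uniform limit of such splines as $J_n\to\infty$.

Let $\phi_j=a(X_j)$ for $j\le p$ and $\phi_j=X_j$ for $j>p$. Let $\Phi_j$ be the matrix whose rows are the $n$ values of $\phi_j^\top$. The full and imputed designs are
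$$\Phi=(\Phi_1,\dots,\Phi_{p+q}),\qquad \hat\Phi=(W_1\Phi_1,\dots,W_{p+q}\Phi_{p+q}).$$
Only observed values enter $\hat\Phi$. For $\gamma=(b_1,\dots,b_p,\beta)$, criterion (7) of [7] is $\|Y-\hat\Phi\gamma\|_n^2$.

When the denominators above are positive, moving constants between the additive components does not change this criterion. We remove that ambiguity by working in
$$\Theta=\{\gamma: E\,a(X_j)^\top b_j=0\text{ for }2\le j\le p\}.$$
Centring the first component as well would not change the proof of Theorem 1. The PRIME estimator $\hat\gamma$ is a minimizer over $\Theta$.

Let $\dot g_j=a^\top\dot b_j$ be splines, centred in the same way, with $\|\sum_j\dot g_j-g_0\|_\infty=o_p(1)$. The oscillation of each $\dot g_j-g_{0j}$ is then $o_p(1)$, so the centring gives $\|\dot g_j-g_{0j}\|_\infty=o_p(1)$ for every $j$. As in [7], let $\dot\beta$ minimize the criterion with $b=\dot b$ held fixed, and put $\dot\gamma=(\dot b,\dot\beta)$.

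## 3 Asymptotic properties

We use the following conditions.

**(C1)** The $(Y_i,X_i,C_i)$ are i.i.d., $EY^2+E|Z|^2<\infty$, and each $g_{0j}$ is continuous.

**(C2)** $C$ is independent of $X$, and complete cases have probability $\pi>0$.

**(C3)** $K$ is a bounded symmetric density that vanishes outside $[-1,1]$ and is bounded away from zero near 0.

**(C4)** $X$ has a density. The density of $V$ is bounded away from zero and infinity on $[0,1]^p$.

**(C5)** $J_n\to\infty$, $J_n^2/n\to0$, $h\to0$ and $nh^{p+q-1}\to\infty$.

**(C6)** For some $\beta^*$, the residual $e=Y-E\{g_0(V)+Z^\top\beta^*\mid\mathcal O\}$ satisfies $E(e\tilde s)=0$ whenever $s$ is a coordinate of $Z$ or a continuous function of one coordinate of $V$.

Conditions (C1)–(C5) follow from assumptions (A1)–(A10) of [7], read as follows.

- The errors have finite variance, and the kernel is centred and unimodal at zero, as described in Section 2.1 of [7].
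- The independence assumption (A2) concerns the whole pattern, as it does in [6]. Example 2 shows that independence of the nonlinear part of the pattern is not enough.
- The bandwidth assumption (A10) is in force, although the printed theorem lists only (A1)–(A9). Example 3 shows that a bandwidth condition is needed.

The requirement $\pi>0$ is needed for PRIME to be defined: a maximal pattern of positive probability cannot be imputed unless it is complete. Convergence is measured in the Euclidean norm for the basis (1). The scaling of the basis is not specified in [7], and Example 3 shows that the statement is false for unscaled B-splines.

**Lemma 1.** *Under (C1)–(C5), with probability tending to one,*
$$|\gamma|\lesssim\|\hat\Phi\gamma\|_n\ \text{ for all }\gamma\in\Theta,\qquad \|\Phi\gamma\|_n\lesssim|\gamma|\ \text{ for all }\gamma.$$

**Lemma 2.** *Under (C1)–(C5), for each $j$ there is a bounded operator $T_j$ on $L^2(P)$, with adjoint $T_j^*$, such that for every $\xi\in L^2(P)$*
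$$\|W_j\xi-T_j\xi\|_n=o_p(1),\qquad \|W_j^\top\xi-T_j^*\xi\|_n=o_p(1).$$
*If $\xi$ is a function of $X_j$, then $T_j\xi=\tilde\xi$.*

**Theorem 1.** *Under (C1)–(C6), put $\gamma^*=(\dot b,\beta^*)$. Then $|\hat\gamma-\gamma^*|$ and $|\dot\gamma-\gamma^*|$ tend to zero in probability. In particular,*
$$|\hat\gamma-\dot\gamma|\to0\quad\text{in probability.}$$

**Theorem 2.** *Under (C1)–(C5), if $|\hat\gamma-\dot\gamma|\to0$ in probability, then (C6) holds.*

Theorem 1 is the main theorem of [7]. By (1), it also gives $L^2$ consistency of each fitted component, and with $\beta^*=\beta_0$ it contains Lemma 1 of [7]. Theorem 2 shows that (C6) costs no generality, because the conclusion is false whenever (C6) fails.

**Remark 1.** Equations (2) and (3) of [7] assert that the residual has conditional mean zero given the observed covariates. If $E(e\mid\mathcal O)=0$, then (C6) is immediate. Condition (C6) also holds, with $\beta^*=\beta_0$, whenever $E(\varepsilon\mid X,C)=\delta(C)$ depends only on $C$. Indeed, by (C2),
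$$E(e\tilde s)=E(\varepsilon\tilde s)=E\{\delta(C)s\}=E\varepsilon\cdot Es=0.$$
This covers data missing completely at random with heteroscedastic errors. It also covers missingness driven by errors that are independent of $X$, as in the homoscedastic Scenario 1 of [7].

## 4 Examples

Let $p=q=1$, $g_0=0$ and $\dot b=0$. Take independent variables $X_1\sim U[0,1]$, $\eta\sim N(0,1)$ and a fair sign $\sigma$, and put $t=X_1-1/2$. Let the kernel and knots be as in [7]. Each example satisfies (A1)–(A9), and in the first two we also impose (A10).

**Example 1 (orthogonality is not automatic).** Let $Z=\eta$ and $Y=\varepsilon=\sigma\,\mathrm{sign}(t)$. Observe $Z$ always, and observe $X_1$ when $\sigma=1$. Each of $C$ and $\varepsilon$ is independent of $X$. However, $\tilde t=tI(\sigma=1)$, so $E(e\tilde t)=1/8$ for every $\beta^*$. By Theorem 2, $|\hat\gamma-\dot\gamma|$ does not tend to zero.

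**Example 2 (the whole pattern matters).** Let $Y=Z=\eta$. Observe $X_1$ always, and observe $Z$ when $D=I(\eta t>0)$ equals 1. Since $D$ is independent of $X_1$, the proof of the two limits in Lemma 2 still applies. It gives
$$T_2Z=DZ+(1-D)\mu\,\mathrm{sign}(t),\qquad \mu=E|\eta|<1.$$
If $|\hat\gamma-\dot\gamma|\to0$, the proof of Theorem 2, with $T_2Z$ in place of $\tilde Z$, gives $\beta^*=(1-\mu^2)/(1+\mu^2)$ and $E\{(Y-\beta^*T_2Z)t\}=0$. But this expectation equals $-\beta^*\mu/4\neq0$.

**Example 3 (bandwidth and scaling).** Let $Y=Z=X_1+\eta$. Observe $X_1$ always, and observe $Z$ when $\sigma=1$. First fix $h<1/2$. By the uniform law of large numbers, the kernel regression of $Z$ on $X_1$ converges uniformly to $x+B_h(x)$. The boundary bias $B_h$ is antisymmetric about $1/2$, nonnegative on $[0,1/2]$, and not identically zero. Hence $\theta_h=-E\{tB_h(X_1)\}/2>0$.

Write $\hat g=a(X_1)^\top\hat b$. The normal equations for the splines $1$ and $t$ read
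$$(\langle\hat g,1\rangle_n,\langle\hat g,t\rangle_n)=u_n-\hat\beta v_n,$$
where $u_n\to(\frac12,\frac1{12})$ and $v_n\to(\frac12,\frac1{12}-\theta_h)$ in probability. These limits are linearly independent, so $\|\hat g\|_n$ stays away from zero. By the second bound of Lemma 1, which does not involve $h$, there is $c_h>0$ with $P(|\hat b|>c_h)\to1$. The theorem therefore fails for fixed $h$.

Now let $h=h_n\to0$ so slowly that (A10) holds, $P(|\hat b|>c_{h_n})\to1$ and $\sqrt L\,c_{h_n}\to\infty$. A diagonal argument provides such a sequence. The unscaled B-spline coefficient vector $\sqrt L\,\hat b$ then diverges in norm, although $\dot b=0$.

## 5 Conclusions

Consistency of PRIME follows from a lower bound supplied by the complete cases, the convergence of the smoother and its transpose, and the normal equations. The same argument identifies the exact condition under which the theorem is true. We have not treated the limit distribution of $\dot\beta$ or the projective resampling variant. The Gaussian kernel used in the simulations of [7] is also not covered, since it lacks the compact support assumed there and here.

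## Supporting information

### Proof of Lemma 1

Let $\phi$ stack the $\phi_j$, and write $u=\phi^\top\gamma=s+Z^\top\beta$ with $s=\sum_{j\le p}s_j(X_j)$ and $s_j=a^\top b_j$. By (1), (C1) and (C4), $\|u\|_2\lesssim|\gamma|$.

Now let $\gamma\in\Theta$. Since $X$ has a density, no $Z^\top\beta$ with $\beta\ne0$ is almost surely a function of $V$. Thus $E\,\mathrm{Var}(Z\mid V)$ is positive definite, and
$$\|u\|_2^2\ge\beta^\top E\,\mathrm{Var}(Z\mid V)\,\beta\gtrsim|\beta|^2.$$
It follows that $\|s\|_2\lesssim\|u\|_2$. Under the uniform law on the cube the variances of the $s_j$ add, and by (C4) variances under that law and the law of $V$ are comparable. Hence $\sum_j\mathrm{Var}\,s_j(X_j)\lesssim\|s\|_2^2$. This bounds $\|s_j\|_2$ for the centred components $j\ge2$, and the triangle inequality then bounds $\|s_1\|_2$. By (1), $|\gamma|\lesssim\|u\|_2$.

Let $G=n^{-1}\sum_i\chi_i\phi(X_i)\phi(X_i)^\top$, where $\chi$ is either 1 or the indicator of a complete case. The variances of the entries outside the $ZZ^\top$ block add up to at most
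$$n^{-1}\{(pL)^2+2pL\,E|Z|^2\}\to0.$$
The law of large numbers handles the remaining $q\times q$ block. So $G-EG\to0$ in probability in Frobenius norm.

Taking $\chi=1$ gives the second claim. For complete cases, $EG=\pi E\phi\phi^\top$ by (C2). Their rows are unchanged by imputation, so $\|\hat\Phi\gamma\|_n^2\ge\gamma^\top G\gamma$. This gives the first claim. ∎

### Proof of Lemma 2

Split the rows of $W_j$ by pattern. The rows with $j\in C_i$ act as multiplication by $I(j\in C)$, which is self-adjoint. It remains to treat each of the finitely many patterns $c\not\ni j$. Put
$$U=X_c,\qquad R=I(C=c),\qquad D=I(C\supset c\cup\{j\}),\qquad \rho=ED\ge\pi.$$
Then $RD=0$, and $(R,D)$ is independent of $U$. Let $m=|c|$, and let $f$ be the density of $U$, with $f=1$ if $m=0$. The corresponding part $W$ of $W_j$ has entries
$$w_{ik}=\frac{R_iD_kK_{ik}}{n\hat f_i},\qquad K_{ik}=K_h(U_i-U_k),\qquad \hat f_i=\frac1n\sum_lK_{il}D_l.$$
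We show that $W$ and $W^\top$ converge to the mutually adjoint bounded operators
$$T\xi=R\,E(D\xi\mid U)/\rho,\qquad T^*\xi=D\,E(R\xi\mid U)/\rho.$$
For a function $\xi$ of $X_j$, (C2) gives $T\xi=R\tilde\xi$. Summing over patterns then proves the lemma.

*Step 1: a bound on column sums.* Let $\kappa_k=\sum_iw_{ik}$. By (C3), there are $\tau>0$ and $\lambda\in(0,1]$ with $K_h(x)\ge\lambda\sup K_h$ for $|x|_\infty\le\tau h$. Partition $U_i+[-2h,2h]^m$ into a fixed number of cubes $Q$ of side at most $\tau h$. Let $N_Q$ count the $U_l$ in $Q$, and let $D_Q$ count those with $D_l=1$.

If $U_l\in Q$, then $w_{lk}\le\min\{1,1/(\lambda D_Q)\}\le2/\{\lambda(1+D_Q)\}$. Since $w_{lk}=0$ unless $|U_l-U_k|_\infty\le h$, it follows that
$$\kappa_k\le\Gamma_i:=\frac2\lambda\sum_Q\frac{N_Q}{1+D_Q}\qquad\text{whenever }|U_k-U_i|_\infty\le h.$$

Condition on subject $i$ and on all the $U_l$. If $N_Q=N\ge1$, then $D_Q$ stochastically dominates $B\sim\mathrm{Bin}(N-1,\rho)$. The binomial theorem gives
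$$E(1+B)^{-3}\le E\frac6{(B+1)(B+2)(B+3)}\le\frac6{(N\rho)^3}.$$
Therefore $E(\Gamma_i^3\mid Y_i,X_i,C_i)\lesssim1$. The rows of $W$ sum to at most 1, so Cauchy–Schwarz gives
$$|W\xi|^2\le\sum_k\kappa_k\xi_k^2\le\sum_k\Gamma_k\xi_k^2,\qquad |W^\top\xi|^2\le\sum_{i,k}\kappa_kw_{ik}\xi_i^2\le\sum_i\Gamma_i\xi_i^2.$$
Hence $E\|W\xi\|_n^2+E\|W^\top\xi\|_n^2\lesssim E\xi^2$.

It is thus enough to prove mean square convergence on a dense class, and we assume that $\xi$ and $\xi/f(U)$ are bounded. The first coordinates $(W\xi)_1$ and $(W^\top\xi)_1$ then have bounded third moments. By exchangeability and uniform integrability, it suffices to show that they converge in probability to $(T\xi)_1$ and $(T^*\xi)_1$.

*Step 2: the limits.* For any bounded $\zeta$,
$$\frac1n\sum_{k\ge2}K_{1k}\zeta_k\to f(U_1)\,E(\zeta_1\mid U_1)\quad\text{in probability.}\tag{2}$$
Indeed, given $U_1=u$, for almost every $u$ the mean converges by Lebesgue's differentiation theorem and the variance is $O(1/(nh^m))$.

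Applying (2) to $D\xi$ and to $D$ gives $(W\xi)_1\to(T\xi)_1$. It also gives $R_1(1-q_1)\to0$, where $q_i=\hat f_i/\{\rho f(U_i)\}$.

For the transpose, multiplying by $q_i$ cancels the random denominators. By (2) with $\zeta=R\xi/f(U)$,
$$\sum_iw_{i1}q_i\xi_i=\frac{D_1}{n\rho}\sum_iK_{1i}\frac{R_i\xi_i}{f(U_i)}\to(T^*\xi)_1.$$
By exchangeability, the error caused by this multiplication satisfies
$$E\Big|\sum_iw_{i1}(1-q_i)\xi_i\Big|\le\frac{\|\xi\|_\infty}n\,E\sum_{i,k}w_{ik}|1-q_i|\le\|\xi\|_\infty\,E\{R_1|1-q_1|\}.$$
Finally, $E(R_1q_1)\le ER_1\int K_h*f=ER_1$. As in Scheffé's lemma, this gives $E\{R_1|1-q_1|\}\le2E\{R_1(1-q_1)_+\}$, which tends to zero by bounded convergence. ∎

### Proof of Theorem 1

Let $r=Y-\hat\Phi\gamma^*$. The rows of $W_j$ are nonnegative and sum to at most 1, so replacing $\dot g_j$ by $g_{0j}$ changes $r$ by $o_p(1)$, uniformly in its coordinates. Lemma 2, applied to the $g_{0j}(X_j)$ and the coordinates of $Z$, then gives
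$$\|r-e\|_n=o_p(1).\tag{3}$$

By the second bound of Lemma 1 and by Lemma 2, the $j$th block of $n^{-1}\hat\Phi^\top e$ is
$$n^{-1}\Phi_j^\top(W_j^\top e)=n^{-1}\Phi_j^\top(T_j^*e)+o_p(1)$$
in Euclidean norm. The leading term is an average of i.i.d. vectors with mean $E(\phi_j\,T_j^*e)=E(\tilde\phi_j\,e)=0$, by (C6). For $j\le p$ its mean squared norm is at most $L\|T_j^*e\|_2^2/n\to0$. For $j>p$ the law of large numbers applies. Thus
$$|n^{-1}\hat\Phi^\top e|=o_p(1).\tag{4}$$

Let $\Delta$ be either $\hat\gamma-\gamma^*$ or $\dot\gamma-\gamma^*$. In both cases $\Delta\in\Theta$, and the normal equations give
$$\|\hat\Phi\Delta\|_n^2=\langle r,\hat\Phi\Delta\rangle_n\le\|r-e\|_n\|\hat\Phi\Delta\|_n+|n^{-1}\hat\Phi^\top e|\,|\Delta|.$$
By Lemma 1, (3) and (4), with probability tending to one,
$$|\Delta|\lesssim\|r-e\|_n+|n^{-1}\hat\Phi^\top e|=o_p(1).\qquad∎$$

**Remark 2.** If $E(e\mid\mathcal O)=0$ and $E(e^2\mid\mathcal O)$ is bounded, the transpose is not needed. We have $\hat\Phi\Delta=\Pi r$, where $\Pi$ is an orthogonal projection of rank at most $pL+q$ that depends only on $\mathcal O_1,\dots,\mathcal O_n$. The usual trace calculation gives $E\|\Pi e\|_n^2\lesssim L/n$. Hence
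$$|\hat\gamma-\dot\gamma|=O_p\big(\sqrt{L/n}+\|r-e\|_n\big).$$
In this case the unscaled coefficients converge as well, provided $\|r-e\|_n=o_p(L^{-1/2})$.

### Proof of Theorem 2

The matrix $E\tilde Z\tilde Z^\top\succeq\pi EZZ^\top$ is positive definite. By Lemma 2 and the law of large numbers, the $q$ normal equations for $\dot\beta$ converge. So $\dot\beta\to\beta^*$ in probability, where $\beta^*$ is the solution of $E(e\tilde Z)=0$. This is the part of (C6) that concerns $Z$. Also, (3) holds for this $\beta^*$, and by hypothesis $\Delta=\hat\gamma-\gamma^*$ tends to zero in probability.

Let $s$ be a continuous function of $X_j$, with $j\le p$. Approximate it uniformly by splines, and move their means to the first component. As in (3), this gives $\theta_n\in\Theta$ with $\|\hat\Phi\theta_n-\tilde s\|_n=o_p(1)$. The residual $Y-\hat\Phi\hat\gamma$ is orthogonal to $\hat\Phi\theta_n$ and has norm at most $\|Y\|_n=O_p(1)$. Therefore
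$$o_p(1)=\langle Y-\hat\Phi\hat\gamma,\tilde s\rangle_n=\langle r,\tilde s\rangle_n-\Delta^\top(n^{-1}\hat\Phi^\top\tilde s).$$
Each block $n^{-1}\Phi_l^\top W_l^\top\tilde s$ has norm $O_p(1)$, by Lemma 2 and the second bound of Lemma 1. The right side thus converges in probability to $E(e\tilde s)$, which must be zero. ∎

## References

1. Stone CJ. Additive regression and other nonparametric models. *Ann Statist* 1985; 13: 689–705.
2. Liu X, Wang L and Liang H. Estimation and variable selection for semiparametric additive partial linear models. *Statist Sinica* 2011; 21: 1225–1248.
3. Little RJA. Regression with missing X's: a review. *J Amer Statist Assoc* 1992; 87: 1227–1237.
4. Risebrow BM and Berrett TB. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
5. Lin H, Liu W and Lan W. Regression analysis with individual-specific patterns of missing covariates. *J Bus Econom Statist* 2021; 39: 179–188.
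6. Zhan Z, Li X and Zhang J. Projective resampling imputation mean estimation method for missing covariates problem. arXiv:2106.08540, 2021.
7. Zhan Z, Li X and Zhang J. Partial replacement imputation estimation method for missing covariates in additive partially linear model. arXiv:2205.14994, 2022.
8. Stone CJ. Consistent nonparametric regression. *Ann Statist* 1977; 5: 595–620.
9. Devroye LP and Wagner TJ. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann Statist* 1980; 8: 231–239.
10. Spiegelman C and Sacks J. Consistent window estimation in nonparametric regression. *Ann Statist* 1980; 8: 240–246.
11. Lin Z, Ding P and Han F. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 2023; 91: 2187–2217.
12. Lin Z and Han F. On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424, 2022.
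13. Newey WK. Convergence rates and asymptotic normality for series estimators. *J Econometrics* 1997; 79: 147–168.
14. de Boor C. *A Practical Guide to Splines*. Revised ed. Springer, 2001.
15. DeVore RA and Lorentz GG. *Constructive Approximation*. Springer, 1993.
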